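# Testing the Rank of Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the rank of a sparse matrix with $n$ columns can be estimated from a few of its rows and columns. For 0/1 matrices with boundedly many ones in each row and column, the rank over the reals can be estimated to within $\epsilon n$ with a number of queries independent of $n$ (Elek, 2010). We prove that in positive characteristic no sublinear algorithm exists. For every prime $p$ and every field of characteristic $p$:

- Telling rank $n$ from rank at most $(1-\Omega(1))n$ takes $\Omega(n)$ adaptive row and column queries, even for 0/1 matrices with at most three ones in each row and column.
- The $\Omega(d/\epsilon)$ lower bound of Li, Wang and Woodruff (KDD 2014) for testing rank in the row model holds even when each row has at most three non-zero entries.
- The mod $p$ Betti numbers of bounded-degree complexes cannot be estimated with sublinearly many queries. The characteristic $p$ analogue of Lück's approximation theorem is false, already for free groups.

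The hard instances come from configurations of lines on Shimura surfaces in characteristic $p$.

**Keywords:** property testing, sparse matrices, finite fields, Tanner codes, Lück approximation

## 1. INTRODUCTION

Many large matrices are sparse, and are stored so that the non-zero entries of a row or column can be fetched in one step. Their rank is often wanted over a finite field. It determines the rate of a low-density parity-check code, and the mod $p$ homology of a simplicial complex.

Sparse storage led Li, Wang and Woodruff [16] to study the *row model* for the Rank problem. Here an algorithm reads whole rows, and must tell a matrix of rank at most $d$ from one that keeps rank above $d$ unless an $\epsilon$-fraction of its rows is changed. They proved that $\Omega(d/\epsilon)$ rows are needed, matching the algorithm of Krauthgamer and Sasson [14]. For queries to single entries, see also [4]. However, the non-zero rows of their hard instances are random vectors from a random subspace. These rows are dense, so the bound does not apply to the matrices that motivated the model.

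Call a matrix *$s$-sparse* if each row and each column has at most $s$ non-zero entries. In the SparseRank problem, the input is an $s$-sparse matrix with $n$ columns, a query returns one row or one column, and the goal is to estimate the rank to within $\epsilon n$. A number of queries independent of $n$ is known to suffice in several cases.

- Over the reals it suffices for 0/1 matrices. This is the content of Elek's theorem that Betti numbers are testable [8], which builds on Lück's approximation theorem [18].
- It suffices when the non-zero entries are algebraically independent. The rank is then the size of a maximum matching, which can be estimated locally [20].
- Over any field it suffices when each row has at most two non-zero entries. Each connected component of the system then has nullity 0 or 1, so large components can be ignored, as in [6].

This leaves three questions.

1. Can SparseRank be solved over $\mathbb F_2$, or any other finite field, with a constant or at least sublinear number of queries? We know of no earlier lower bound that grows with $n$ for fixed $s$ and $\epsilon$.
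2. Does the Rank problem in the row model become easier when the rows are sparse?
3. Does Lück's theorem hold in characteristic $p$? It says that the normalized rational Betti numbers of a residual tower of finite Galois covers converge to a limit that does not depend on the tower. The mod $p$ version is posed in [11, 19]. It holds for amenable groups [17]. The mod $p$ limit can differ from the rational one [2], but in those examples it is still independent of the tower.

**Our Contributions:** The answer to all three questions is no, in every positive characteristic. Throughout, $p$ is a fixed prime, and constants may depend on it.

**Results for the SparseRank Problem:**

THEOREM 1. *There are $\gamma,c>0$ such that, for all large $n$, there are distributions $\mathcal D_0,\mathcal D_1$ on 3-sparse matrices in $\{0,1\}^{3n\times n}$ with the following properties over every field of characteristic $p$.*

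1. *Every matrix from $\mathcal D_0$ has rank at most $(1-\gamma)n$.*
2. *A matrix from $\mathcal D_1$ has rank $n$ with probability at least $1-2^{-cn}$.*
3. *For any adaptive algorithm making at most $cn$ queries, the answers have exactly the same distribution under $\mathcal D_0$ and $\mathcal D_1$.*

The bound is optimal up to a constant factor, since $n$ queries reveal the matrix. By the cases above, the theorem fails for 2-sparse matrices and in characteristic zero. We also show that $n^{o(1)}$ queries cannot approximate the rank within any factor independent of the sparsity (Corollary 1). SparseRank over the reals with unrestricted entries remains open.

**Results for the Rank Problem:** In the row model, $\Theta(d/\epsilon)$ remains the right bound for rows with at most three ones (Corollary 2).

**Results for Betti Numbers:** Estimating the second mod $p$ Betti number of a bounded-degree complex takes linearly many queries (Corollary 3). There is a matrix over the group algebra $\mathbb F_p[\Gamma]$ of a free group whose normalized nullity stays at least 1 along one residual tower and tends to 0 along another (Theorem 3).

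**Techniques and Related Work:** Bogdanov, Obata and Trevisan [5] showed that a local algorithm cannot see whether a sparse system $Ax=b$ is consistent. We use their indistinguishability argument. On its own it hides a rank difference of only one. To hide a linear difference, we multiply the hidden right-hand side, coordinate by coordinate, by an unknown codeword.

This calls for a low-density code of constant rate whose words can be multiplied. Tanner codes [22, 23] with Reed–Solomon local codes of low degree have such a product; see Dinur, Liu and Zhang [7]. But in the range we need they have more constraints than unknowns, so counting does not show that their rate is positive.

We obtain positive rate from the Riemann–Roch theorem on a surface. Codes from the supersingular points of modular and Shimura curves go back to Tsfasman, Vlăduţ and Zink [26]. On the surfaces we use, the supersingular locus is a union of lines. This geometry is due to Bachmat and Goren [3], Helm [10], and Tian and Xiao [24, 25], who also study the intersection matrix of the lines. Our contribution is to turn it into a sparse linear system with far more solutions than its local structure predicts, and to derive the results above from that system.

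**Paper Outline:** Section 2 constructs the linear system. Later sections use only its definition and the statement of Theorem 2. Section 3 proves Theorem 1, Section 4 treats the row model, and Section 5 treats Betti numbers.

## 2. A SPARSE SYSTEM WITH MANY SOLUTIONS

*Definition 1.* A *labelled graph* over a field is a bipartite multigraph $G=(V,E)$ with the following data. Each edge $e=uv$, with $u$ on the left, carries field elements $x_{u,e}$, $x_{v,e}$ and $\mu_e\ne0$. At each vertex $v$, the points $x_{v,e}$ of the incident edges are distinct.

Let $P_b$ be the space of families $f=(f_v)_{v\in V}$ of univariate polynomials of degree at most $b$. Put
$$(\delta f)_e=f_u(x_{u,e})-\mu_e f_v(x_{v,e}),\qquad T_b(G)=\{f\in P_b:\delta f=0\}.$$
A graph that covers $G$ inherits its labels.

If $G$ is $\Delta$-regular with $N$ vertices, then $T_b(G)$ is defined by $\Delta N/2$ equations in $(b+1)N$ unknowns. In the next theorem there are about $q/8$ times as many equations as unknowns.

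THEOREM 2. *Let $q=p^g>5$ with $g\ge2$, and put $\Delta=q^2+1$ and $a=4(q-1)$. There are a finite field $\mathbb F_Q$ of characteristic $p$ and connected $\Delta$-regular labelled graphs $G_0,G_1,\dots$ over $\mathbb F_Q$, where $G_j$ has $N_j$ vertices, such that:*

1. *$G_{j+1}$ covers $G_j$, and $G_j$ is a Galois cover of $G_0$ with the inherited labels. Also $N_j\to\infty$, and $N_{j+1}/N_j$ is bounded.*
2. *The second largest adjacency eigenvalue of $G_j$ is at most $2q$.*
3. *$\dim T_a(G_j)\ge4N_j$.*

We use basic intersection theory on surfaces [9, Chapter V.1]. Line bundles are written additively in numerical formulas, and $\equiv$ denotes numerical equivalence.

### 2.1 The Surfaces

Choose a totally real field of degree $2g$ in which $p$ is inert, and an imaginary quadratic field in which $p$ splits. Let $F$ be their compositum. The ring homomorphisms $\mathcal O_F\to\overline{\mathbb F}_p$ can be listed as $\tau_i$ and their conjugates $\bar\tau_i$, for $i\in\mathbb Z/2g$, with $\tau_{i+1}=\tau_i^p$. Fix an embedding of the Witt ring $W(\overline{\mathbb F}_p)$ in $\mathbb C$. This matches the $\tau_i$ with the archimedean places of $F$.

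Take a two-dimensional skew-hermitian space over $F$ that has a lattice self-dual at $p$, has signature $(1,1)$ at $\tau_0$ and $\tau_g$, and is definite at the other places. Any such signatures are realized by a diagonal form whose entries are $p$-adic units, by weak approximation.

Fix a neat level prime to $p$, and shrink it along the principal congruence subgroups at a prime $\ell\ne p$. This gives a tower of moduli schemes $\mathcal M_j$ over $W(\overline{\mathbb F}_p)$. They classify abelian varieties of dimension $4g$ with an action of $\mathcal O_F$, a polarization of degree prime to $p$, and a level structure.

We use the following standard facts, which hold for all $p$, including $p=2$. For (a)–(d), see [13, §§5, 8] and [15, §§1.4, 2.3.5, 5.3.3, 7.2.4]. For (e), see [12, 21]. In (b)–(e), $X$ is a connected component of the special fibre of $\mathcal M_j$.

**(a)** Each $\mathcal M_j$ is smooth of relative dimension 2. It is projective because the form has a definite place. The maps $\mathcal M_j\to\mathcal M_0$ are finite, étale and Galois, and the maps $\mathcal M_{j+1}\to\mathcal M_j$ have bounded degree. The complex fibre is a non-empty finite union of quotients of the bidisc by the corresponding congruence groups.

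**(b)** The first de Rham cohomology of the universal abelian scheme over $X$ is a direct sum of rank-two eigenbundles $H_i,\bar H_i$. Each is preserved by the Gauss–Manin connection $\nabla$. The Hodge subbundle splits accordingly into $\omega_i,\bar\omega_i$, and $\bar\omega_i$ is dual to $H_i/\omega_i$. The ranks are given by the signatures. We choose the definite signs so that $\omega_i$ has rank one for $i\in\{0,g\}$ and is zero otherwise.

**(c)** For $i\in\{0,g\}$, put $L_i=H_i/\omega_i$ and $\Omega_i=\omega_i\otimes L_i^{-1}$. The Kodaira–Spencer maps $\omega_i\to L_i\otimes\Omega^1_X$ induced by $\nabla$ give an isomorphism $\Omega_0\oplus\Omega_g\cong\Omega^1_X$.

**(d)** The determinant of the Hodge bundle is ample.

**(e)** Frobenius and Verschiebung give exact sequences
$$0\to(H_{i-1}/\omega_{i-1})^{(p)}\to H_i\to\omega_{i-1}^{(p)}\to0,$$
where $(p)$ denotes Frobenius pullback. For a local section $s$ of $H_{i-1}$, let $\varphi(s)$ be the image of $s^{(p)}$ in $H_i$. Then $\nabla\varphi(s)=0$.

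Choose compatible components $X_j$ of the special fibres. Each $X_j\to X_0$ is a connected étale Galois cover. By smoothness and properness, its degree equals that of the corresponding cover of complex components. These degrees tend to infinity, since the congruence groups are infinite, act freely on the bidisc, and have trivial intersection.

### 2.2 The Lines

The next two lemmas recover the part of the geometry in [3, 10, 24] that we need. We include proofs so that the argument rests only on (a)–(e).

Let $K=\Omega_0+\Omega_g$ be the canonical class of $X$. For $i\in\{0,g\}$, let $i'$ be the other index.

LEMMA 1. *The class $K$ is ample. There are smooth divisors $Z_0,Z_g$ on $X$, crossing transversally, such that the conormal bundle of $Z_i$ is the summand $\Omega_i|_{Z_i}$ and*
$$2Z_i\equiv q\,\Omega_{i'}-\Omega_i.\tag{1}$$

PROOF. By (e), $\det H_i\equiv p\det H_{i-1}$ for all $i$. Going around the cycle shows that $\det H_i\equiv0$. Hence $\Omega_i\equiv-2L_i$ for $i\in\{0,g\}$. By (b), the determinant of the Hodge bundle is
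$$\sum_i\big(\det\omega_i-\det(H_i/\omega_i)\big)\equiv\Omega_0+\Omega_g=K.$$
So $K$ is ample by (d).

Fix $i\in\{0,g\}$. The iterate $\varphi^g:H_{i'}\to H_i$ is $q$-linear and kills $\omega_{i'}$. Its last $g-1$ steps come from bundle isomorphisms, by (b) and (e). It therefore embeds $L_{i'}^{\otimes q}$ as a subbundle of $H_i$. Let $Z_i$ be the zero scheme of the composite $L_{i'}^{\otimes q}\to H_i\to L_i$.

Locally this subbundle has a generator $t=\varphi^g(s)$, and $\nabla t=0$. Take a local basis $e_1,e_2$ of $H_i$ with $e_1$ generating $\omega_i$, and write $t=\alpha e_1+he_2$. Then $Z_i$ is defined by $h=0$, and $\alpha$ is a unit along $Z_i$.

By (c), $\nabla e_1=e_2\otimes\theta$ modulo $\omega_i$, where $\theta$ generates $\Omega_i$. Along $Z_i$, the $e_2$-component of $\nabla t=0$ reads
$$dh=-\alpha\theta.$$
Thus $Z_i$ is a smooth divisor with conormal bundle $\Omega_i|_{Z_i}$. The two conormal directions are independent, so $Z_0$ and $Z_g$ cross transversally. Finally, the class of $Z_i$ is $L_i-qL_{i'}$, which gives (1). □

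Put $Z=Z_0+Z_g$. Adding the two relations (1) gives
$$2Z\equiv(q-1)K.\tag{2}$$
So $Z$ is ample, and in particular non-empty.

LEMMA 2. *Every component $C$ of $Z_i$ is a projective line, and*
$$C^2=-2q,\qquad K\cdot C=2(q-1),\qquad Z_{i'}\cdot C=q^2+1.$$

PROOF. Let $\kappa=2\,\mathrm{genus}(C)-2$. By Lemma 1, $\Omega_i\cdot C=-C^2$ and $\Omega_{i'}\cdot C=\kappa$. Since $Z_i$ is smooth, $Z_i\cdot C=C^2$. Intersecting (1) with $C$ gives $2C^2=q\kappa+C^2$, so $C^2=q\kappa$.

It follows that $K\cdot C=(1-q)\kappa$. This is positive because $K$ is ample, which forces $\kappa=-2$. By (2), $Z\cdot C=(q-1)^2$. Hence $Z_{i'}\cdot C=(q-1)^2+2q=q^2+1$. □

Form a graph $G$ with a vertex $v$ for each component $C_v$ of $Z$, and an edge for each crossing point. It is bipartite and $\Delta$-regular. Let $N$ be its number of vertices, so that each side has $N/2$.

LEMMA 3. *We have $h^0(X,2K)\ge4N$, and no non-zero section of $2K$ vanishes on all of $Z$.*

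PROOF. By (2) and Lemma 2, $K^2=\frac{2}{q-1}K\cdot Z=4N$.

By (1), $(q^2-1)\Omega_0\equiv2Z_0+2qZ_g$. The degree of $\Omega_g$ is $-2$ on each line of $Z_0$ and $2q$ on each line of $Z_g$. Therefore
$$c_2(X)=\Omega_0\cdot\Omega_g=\frac{(N/2)(4q^2-4)}{q^2-1}=2N.$$
Noether's formula gives $\chi(\mathcal O_X)=(K^2+c_2)/12=N/2$. By Serre duality, $h^2(2K)=h^0(-K)=0$. So Riemann–Roch yields
$$h^0(2K)\ge\chi(\mathcal O_X)+K^2\ge4N.$$

A section vanishing on $Z$ is a section of $2K-Z\equiv\frac{5-q}{2}K$. This is a negative multiple of an ample class, so the section is zero. □

### 2.3 Proof of Theorem 2

Let $G_j$ be the graph of $X_j$. The divisor $Z$ on $X_j$ is the preimage of the one on $X_0$. A projective line has no non-trivial connected étale cover, so each line maps isomorphically to its image, and the crossing points on it correspond. The maps of surfaces therefore induce coverings of graphs with the same degrees and Galois groups.

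On $X_0$, choose a coordinate on each line so that $\infty$ is not a crossing point. The bundle $2K$ has degree $a$ on the line. Trivialize it away from $\infty$ so that its sections on the line are the polynomials of degree at most $a$. For a crossing $e=uv$, let $x_{u,e}$ and $x_{v,e}$ be its coordinates on the two lines. Let $\mu_e$ be the ratio of the two trivializations there.

These finitely many elements of $\overline{\mathbb F}_p$ lie in some finite field $\mathbb F_Q$. The canonical bundle is preserved by étale pullback, so we can pull all these choices back to $X_j$. This proves item 1.

Restricting a section of $2K$ to the lines gives a family $f\in P_a$ with $\delta f=0$. By Lemma 3, this system has a solution space of dimension at least $4N_j$ over $\overline{\mathbb F}_p$. Its coefficients lie in $\mathbb F_Q$, so the dimension over $\mathbb F_Q$ is the same. This proves item 3.

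Let $A_j$ be the adjacency matrix of $G_j$. The intersection matrix of the lines is $A_j-2qI$. If $y$ is a real vector with $\sum_vy_v=0$, then $D=\sum_vy_vC_v$ satisfies $D\cdot Z=0$. Since $Z$ is ample, the Hodge index theorem gives
$$y^T(A_j-2qI)y=D^2\le0.$$
This proves item 2. As $2q<\Delta$, it also shows that $G_j$ is connected. □

## 3. LOWER BOUND FOR THE SPARSERANK PROBLEM

Take $g=6$, so that $q\ge64$. Let $G=(V,E)$ be one of the graphs of Theorem 2, with $N$ vertices. For $U\subseteq V$, let $e(U)$ be the number of edges inside $U$. Split the indicator vector of $U$ into its constant part and the orthogonal remainder. The eigenvalue bound then gives
$$2e(U)\le2q|U|+(q-1)^2\,\frac{|U|^2}{N}.\tag{3}$$

### 3.1 The Hard Distributions

View $\delta$ on $P_{2a}$ as a matrix whose columns are indexed by the coefficients of the polynomials. Fix a set of columns that is a basis of its column space. Let $P'\subseteq P_{2a}$ consist of the families that use only these coefficients. Then $\delta$ is injective on $P'$, and $\delta(P')=\delta(P_{2a})$.

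For $w\in\mathbb F_Q^E$, let $M_w$ be the matrix of the following homogeneous system in the coefficients of $(f,h)\in P_a\times P'$:
$$(\delta f)_e=0,\qquad(\delta h)_e=w_e\,f_u(x_{u,e})\qquad\text{for each }e=uv\in E.\tag{4}$$
It has $\Theta(N)$ rows and columns. Its non-zero entries lie in a fixed pattern with $O(1)$ positions in each row and column. Each row depends on at most one coordinate of $w$.

**Algorithm 1** Hard Distributions

1. To sample from $\mathcal W_0$, choose $r\in P_a$ uniformly, and set $w_e=r_u(x_{u,e})-r_v(x_{v,e})$ for each $e=uv$.
2. To sample from $\mathcal W_1$, choose $w\in\mathbb F_Q^E$ uniformly.
3. In either case, output $M_w$.

LEMMA 4. *If $w\sim\mathcal W_0$, then $M_w$ has nullity at least $4N$.*

PROOF. Let $f\in T_a(G)$, and let $rf=(r_vf_v)_v\in P_{2a}$. Since $\mu_ef_v(x_{v,e})=f_u(x_{u,e})$, we have
$$(\delta(rf))_e=\big(r_u(x_{u,e})-r_v(x_{v,e})\big)f_u(x_{u,e})=w_ef_u(x_{u,e}).$$
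Choose $h\in P'$ with $\delta h=\delta(rf)$. Then $(f,h)$ solves (4). So the kernel of $M_w$ projects onto $T_a(G)$, which has dimension at least $4N$. □

LEMMA 5. *If $w\sim\mathcal W_1$, then $M_w$ has nullity zero with probability at least $1-2^{-N}$.*

PROOF. A solution with $f=0$ has $\delta h=0$, and hence $h=0$. So fix a non-zero $f\in T_a(G)$. Put
$$U=\{v:f_v\ne0\},\qquad S=\{e=uv:f_u(x_{u,e})\ne0\}.$$
Both ends of an edge of $S$ lie in $U$. Each vertex of $U$ meets at least $\Delta-a=q^2-4q+5$ edges of $S$, since its polynomial has at most $a$ roots. By (3), $|U|/N\ge(q-5)/(q-1)$. Therefore
$$|S|\ge\frac{(\Delta-a)|U|}{2}\ge\frac{(q-3)(q-5)}{2}N\ge16qN.$$

For a fixed pair $(f,h)$, the equations (4) determine $w_e$ for every $e\in S$. So they hold with probability at most $Q^{-16qN}$. The number of pairs is at most $Q^{(3a+2)N}\le Q^{12qN}$, and a union bound finishes the proof. □

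LEMMA 6. *If $w\sim\mathcal W_0$ and $S\subseteq E$ has $|S|\le N/(2q)$, then $(w_e)_{e\in S}$ is uniformly distributed.*

PROOF. We use induction on $|S|$. A non-empty $S$ touches at most $N/q$ vertices. By (3), one of them, say $v$, meets at most $3q\le a+1$ edges of $S$.

The values of $w$ on the other edges of $S$ do not involve $r_v$, and are uniform by induction. Condition on all the polynomials except $r_v$. The values of $r_v$ at up to $a+1$ distinct points are uniform and independent. Hence so are the values of $w$ on the edges of $S$ at $v$. □

### 3.2 Three Ones in Each Row and Column

LEMMA 7. *There are 3-sparse 0/1 matrices $A_w$, without zero rows, with the following properties.*

- *Their dimensions are $\Theta(N)$ and do not depend on $w$.*
- *The nullity of $A_w$ over $\mathbb F_p$ is $[\mathbb F_Q:\mathbb F_p]$ times that of $M_w$ over $\mathbb F_Q$.*
- *Each row and each column of $A_w$ depends on at most one coordinate of $w$.*

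PROOF. Write (4) in a basis of $\mathbb F_Q$ over $\mathbb F_p$. This multiplies the nullity by $[\mathbb F_Q:\mathbb F_p]$. The coefficients now lie in $\{0,\dots,p-1\}$, and still have a fixed pattern with $O(1)$ positions in each row and column.

For each variable $x=x_0$, add a chain of new variables with equations $x_0+x_1=0$, $x_1+x_2=0$, and so on. The variables of even index are copies of $x$. Make the chain just long enough to reserve $p-1$ copies for each position of $x$ in the pattern.

Consider an original equation, and let $s_1,\dots,s_L$ be the copies reserved for it. It can be written as $\sum_ib_is_i=0$ with $b_i\in\{0,1\}$, by switching on as many copies of each variable as its coefficient. Replace it by the following equations in new variables $y_i,z_i$:
$$y_0=0,\qquad y_{i-1}+b_is_i+z_i=0,\quad z_i+y_i=0\quad(1\le i\le L),\qquad y_L=0.$$

All new variables are determined by the old ones, and $y_L=\sum_ib_is_i$. So the nullity is unchanged. Each equation has at most three variables, and each variable occurs at most three times. Only the entries $b_i$ depend on $w$, each on at most one coordinate. No row or column contains two of them. □

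PROOF OF THEOREM 1. Given $n$, take the largest $j$ for which the matrix $A_w$ built from $G_j$ has at most $n$ columns. Since $N_{j+1}/N_j$ is bounded, $N=N_j=\Omega(n)$.

Take the direct sum with an identity matrix to reach $n$ columns. The result is 3-sparse and has no zero rows, so it has at most $3n$ rows. Add zero rows to reach $3n$. Let $\mathcal D_0$ and $\mathcal D_1$ be the distributions of this matrix under $\mathcal W_0$ and $\mathcal W_1$.

A 0/1 matrix has the same rank over all fields of characteristic $p$. Items 1 and 2 therefore follow from Lemmas 4, 5 and 7.

For item 3, fix the algorithm's random coins. An algorithm making at most $N/(2q)$ queries is then a decision tree of that depth in the coordinates of $w$. By Lemma 6, each leaf has the same probability under $\mathcal W_0$ and $\mathcal W_1$. □

### 3.3 Multiplicative Approximation

The number of non-zero columns of an $s$-sparse matrix is within a factor $s$ of its rank, because a row basis meets every non-zero column. For very fast algorithms, a loss polynomial in $s$ is unavoidable.

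COROLLARY 1. *Fix $k\ge1$ and a field of characteristic $p$. For $3^k$-sparse 0/1 matrices with $m=n^k$ columns, telling rank $m$ from rank at most $(1-\gamma)^km$ takes $\Omega(m^{1/k}/k)$ queries.*

PROOF. Take the $k$-th Kronecker power of the matrix in Theorem 1. This raises the rank to the $k$-th power. A query to the power can be answered with $k$ queries to the original matrix. □

## 4. LOWER BOUND FOR SPARSE ROWS IN THE ROW MODEL

We return to the Rank problem of [16], in which only rows are read.

COROLLARY 2. *Let $d$ be large enough, $\epsilon$ small enough, and $m\ge d/\epsilon$. Over any field of characteristic $p$, solving Rank in the row model with probability $2/3$ takes $\Omega(d/\epsilon)$ rows, even for $m\times m$ 0/1 matrices with at most three ones in each row.*

PROOF. We may assume that $\gamma\le1/2$. Draw $A$ from Theorem 1 with $n=\lfloor d/(1-\gamma)\rfloor$. Then $(1-\gamma)n\le d\le n-\gamma n/2$ and $n\le2\epsilon m$.

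Make $t=\lceil4\epsilon m/(\gamma n)\rceil$ copies of each row of $A$. There are $3nt\le18\epsilon m/\gamma\le m$ copies in all. Pad them with zeros, and place them in uniformly random distinct rows of an $m\times m$ zero matrix.

If $A\sim\mathcal D_0$, the new matrix has rank at most $d$. If $A$ has rank $n$, reducing the rank to $d$ requires changing every copy of at least $n-d$ rows of $A$. This changes at least $t\gamma n/2>\epsilon m$ rows.

Suppose a tester reads $T$ rows. We may assume that $T\le m/2$. Whatever it has seen, each new row is one of the copies with probability at most $36\epsilon/\gamma$. By Markov's inequality, with probability at least $0.9$ it can be simulated with $360\epsilon T/\gamma$ queries to $A$.

Stopping the simulation at that point distinguishes $\mathcal D_0$ from $\mathcal D_1$ with success probability at least $2/3-0.1-o(1)>1/2$. Theorem 1 gives $360\epsilon T/\gamma\ge cn$. □

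## 5. BETTI NUMBERS IN POSITIVE CHARACTERISTIC

### 5.1 Testing

A query to a simplicial complex returns the simplices containing a given vertex.

COROLLARY 3. *There are constants $D$ and $\epsilon>0$ for which the following holds. Estimating $b_2(Y;\mathbb F_p)$ to within $\epsilon m$, for two-dimensional simplicial complexes $Y$ with $m$ vertices and degrees at most $D$, takes $\Omega(m)$ queries.*

PROOF. Let $A$ be a 3-sparse 0/1 matrix. For each row, take an oriented cycle of length three. For each column with $s$ ones, take an oriented sphere with $s$ holes. Glue its boundary circles to the cycles of the corresponding rows, respecting orientations.

Use a fixed triangulation for each $s\le3$, fine enough in the interior that the result $Y$ is simplicial. Add isolated vertices so that each column contributes the same number of vertices. Then $Y$ has bounded degree, and a query to $Y$ needs at most four queries to $A$.

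On each of the surfaces, a 2-cycle is a multiple of the fundamental chain. The boundaries cancel exactly when the vector of multiples lies in $\ker A$. So $b_2(Y)$ is the nullity of $A$ over any field, and Theorem 1 applies. □

### 5.2 Failure of Lück Approximation

A *residual chain* in a group $\Gamma$ is a decreasing sequence of normal subgroups of finite index with trivial intersection. Let $B$ be a matrix over $\mathbb F_p[\Gamma]$, and let $\Lambda$ be a normal subgroup of finite index. Replace each group element in $B$ by its permutation matrix on $\Gamma/\Lambda$. Write $\nu(B,\Lambda)$ for the nullity of the result divided by $[\Gamma:\Lambda]$.

Lück approximation in characteristic $p$ asserts that $\nu(B,\Gamma_j)$ converges along every residual chain $(\Gamma_j)$, to a limit that does not depend on the chain [11].

We need a theorem of Abért, Glasner and Virág [1]. Consider connected $\Delta$-regular multigraphs of growing size, with $\Delta\ge3$, whose eigenvalues other than $\pm\Delta$ have absolute value at most $2\sqrt{\Delta-1}$. Then, for each fixed $L$, the fraction of vertices on cycles of length at most $L$ tends to zero.

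THEOREM 3. *There are a finitely generated free group $\Gamma$, a matrix $B$ over $\mathbb F_p[\Gamma]$, and residual chains $(\Gamma_j)$ and $(\Gamma'_j)$ such that $\nu(B,\Gamma_j)\ge1$ for all $j$, while $\nu(B,\Gamma'_j)\to0$.*

PROOF. Take the graphs of Theorem 2 with $q\ge64$, and let $\Gamma=\pi_1(G_0)$. A spanning tree of $G_0$ assigns an element $\sigma_e\in\Gamma$ to each edge. In the matrix of $\delta$ on $P_a$, replace $\mu_e$ by $\mu_e\sigma_e$. Write the result over $\mathbb F_p$ to get $B$. If $G$ is the cover of $G_0$ corresponding to $\Lambda$, then
$$\nu(B,\Lambda)=[\mathbb F_Q:\mathbb F_p]\,\frac{\dim T_a(G)}{[\Gamma:\Lambda]}.$$

*The first chain.* Let $\Gamma_j$ correspond to $G_j$. By Theorem 2, $\nu(B,\Gamma_j)\ge4N_0\ge1$.

The graphs $G_j$ are bipartite and $2q=2\sqrt{\Delta-1}$, so the result of [1] applies. If $G_j$ has a cycle of length at most $L$, its translates under the Galois group cover at least a $1/N_0$ fraction of the vertices. Hence the girth of $G_j$ tends to infinity, and $\bigcap_j\Gamma_j$ is trivial.

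*The second chain.* Put $\Gamma'_0=\Gamma$. Given $\Gamma'_j$, let $G'=(V',E')$ be the corresponding cover. Choose an integer $m>(j+1)|E'|$ prime to $p$, and let $\Gamma'_{j+1}$ be the kernel of $\Gamma'_j\to H_1(G';\mathbb Z/m)$. This subgroup is characteristic in $\Gamma'_j$, and hence normal in $\Gamma$.

A shortest cycle of $G'$ is non-zero in $H_1(G';\mathbb Z/m)$, so it does not lift to a cycle. The girth therefore increases at each step, and the chain is residual.

Over $\overline{\mathbb F}_p$, the system on the new cover splits as a direct sum over the characters of $H_1(G';\mathbb Z/m)$. Each summand is the system $\delta f=0$ on $G'$ with $\mu_e$ replaced by $\zeta_e\mu_e$, where the $\zeta_e$ are $m$-th roots of unity representing the character. Choosing the $\zeta_e$ independently and uniformly gives a uniform character. We show that such a summand usually has no non-zero solution.

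The graph $G'$ is regular and bipartite, so it splits into $\Delta\ge2(a+1)$ perfect matchings. Let $E_1$ and $E_2$ be disjoint unions of $a+1$ matchings each. The equations for $E_1\cup E_2$ form a square matrix, whose determinant is a multilinear polynomial in the $\zeta_e$.

The coefficient of $\prod_{e\in E_2}\zeta_e$ is found by keeping only the left endpoint of each edge of $E_1$, and only the right endpoint of each edge of $E_2$. Up to sign, it is $\prod_{e\in E_2}\mu_e$ times one Vandermonde determinant for each vertex. So the polynomial is non-zero.

By the Schwartz–Zippel lemma, it vanishes with probability at most $|E'|/m<1/(j+1)$. Every summand has nullity at most $(a+1)|V'|$, and $|V'|=N_0[\Gamma:\Gamma'_j]$. Hence
$$\nu(B,\Gamma'_{j+1})\le\frac{[\mathbb F_Q:\mathbb F_p]\,(a+1)N_0}{j+1}\longrightarrow0.\qquad\square$$

The topological form of the statement fails as well. Take a wedge of circles with fundamental group $\Gamma$, and wedge on one 2-sphere for each row of $B$. Attach one 3-cell for each column, according to a lift of $B$ to $\mathbb Z[\Gamma]$. The normalized third mod $p$ Betti numbers of the finite Galois covers of this complex are the numbers $\nu(B,\Lambda)$. Their limiting behaviour therefore depends on the chain.
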